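\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\summary}[1]{\par\fbox{\parbox{0.97\linewidth}{\textbf{Summary:} #1}}\par}

\title{The Temporal Bias of Patching Survives Scale:\\ Exponential Barriers for Time Series Foundation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series foundation models that read their input in patches have been observed to miss high frequencies and to forecast chaos poorly. We ask whether a larger or better backbone can remove these biases. We prove that it cannot when the patch embedding is initialized and updated in a rotation-invariant way, as with Gaussian weights and SGD or Muon. The rest of the architecture, its optimizer and the loss are arbitrary. First, we determine the best asymptotic zero-shot error, at every frequency, for continuing a repeated motif. If the pretraining corpus has bandwidth $\Omega$ and the patch size is $k$, then reaching a frequency $\omega>\Omega$ takes $e^{(I(\omega)+o(1))k}$ noisy examples, where $I$ is an explicit elliptic integral. A linear model attains this rate, while one unpatched attention head reaches all frequencies with polynomially many examples. Second, we give a noisy one-dimensional chaotic map that a quantized, unpatched model learns in polynomially many steps of noisy gradient descent. On the same map, every patched model's forecast stays nearly independent of the future for exponentially many steps.
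\end{abstract}

\section{Introduction}

Building a time series foundation model (TSFM) starts with a decision about how numbers become tokens. Chronos \cite{chronos} quantizes one value at a time. Most other models cut the series into patches of $k$ values and embed each patch with a trainable map \cite{patchtst,timesfm}. Patching shortens the sequence by a factor of $k$. When the hidden dimension exceeds $k$, it also loses no information, so one may expect a large enough backbone to compensate for any side effects.

Yu et al.\ \cite{yu} found that the side effects are substantial. Their model with $k=16$ drops a fast mode that the same model with $k=1$ forecasts well. They also discuss the finding of Zhang and Gilpin \cite{zg1,zg2} that Chronos outperforms its patched competitors on chaotic systems. They ask how the effect of a design choice can be known on data unlike the pretraining corpus, and whether it persists as resources grow. Their theorem concerns the ranks of embedded patches and leaves the trained forecaster open.

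We answer these questions for the patch size, for all backbones at once, under a symmetry assumption on the first layer. Our results are the following.

\begin{itemize}
\item \textbf{Patch Size $\rightarrow$ Frequency Bias.} On any corpus, the error formula of linear gradient flow is a lower bound for every patched model. On a corpus of bandwidth $\Omega$, a budget of $e^{ck}$ buys exactly the frequencies up to a cutoff $\omega_c$, given by
\[
\int_\Omega^{\omega_c}\sqrt{\frac{\cos\nu-\cos\omega_c}{\cos\Omega-\cos\nu}}\,d\nu=c .
\]
We also find the optimal error at each higher frequency. The budget can be the number of noisy examples or, without any noise, the sensitivity of training to its data. (See Section~\ref{sec:freq}.)

\item \textbf{Patch Size $\rightarrow$ Regression-to-the-Mean Bias.} There is a noisy chaotic map on which no patched model does appreciably better than predicting the mean until it has taken $e^{(1-o(1))k}$ noisy gradient steps. This holds for every loss, and with unlimited data from the map itself. A lookup table on quantized values learns the map in polynomial time. (See Section~\ref{sec:chaos}.)
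\end{itemize}

See Appendix~\ref{app:related} for related work and for the origins of the tools we use.

\textbf{Motivation: a patch has no time axis.} Positional encodings tell a model the order of its tokens. Nothing tells a randomly initialized embedding the order of the values inside a token, or even which directions of $\R^k$ are the coordinates. The model must recover this from data. Each lower bound below measures the cost of that recovery.

\textbf{Implications: for the bitter lesson.} None of our lower bounds depends on the number of parameters. They are overcome only by exponential resources or by a change to the corpus, the tokenization or the treatment of the first layer. The last option marks the scope of the results. They do not cover coordinatewise updates of the embedding matrix, such as Adam, which most released TSFMs use.

\section{Patch Symmetry: What Does a Patched Model Know about Time?}\label{sec:setup}

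In this section, we define the learners and the resources that we study.

\textbf{LEARNERS.} A context is a matrix $X\in\R^{k\times n}$ whose columns are consecutive patches, with $k\ge2$. A corpus $\D$ is a sample, or a population, of contexts $X$ with targets $y$. For $U\in O(k)$, the corpus $U\D$ has the contexts $UX$ and the same targets. A learner returns a random forecaster $F_\D$, whose law includes the randomness of sampling. We call the learner \emph{patched} if
\begin{equation}\label{eq:sym}
F_{U\D}(U\,\cdot)\ \overset{d}{=}\ F_\D(\cdot)\qquad\text{for all }U\in O(k).
\end{equation}

The following observation goes back to Ng \cite{ng}. Consider a model $G_\psi(WX)$, where $G_\psi$ contains the rest of the embedding, the backbone and the head. Let $W$ start at zero or at an i.i.d.\ centered Gaussian matrix, independently of $\psi$. Replacing $(W,X)$ by $(WU^\top,UX)$ preserves the initial law, all activations and the gradient in $\psi$. It multiplies the gradient in $W$ by $U^\top$ on the right. By induction, \eqref{eq:sym} holds whenever the update of $W$ commutes with this multiplication. This includes SGD, momentum, weight decay, norm clipping, isotropic noise, Muon and Shampoo. The loss and the optimizer for $\psi$ are arbitrary.

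\textbf{BUDGETS.} Let $x$ be a random patch from the corpus, and put
\[
T=\E\,xx^\top,\qquad \Delta(U)^2=\E|x-Ux|^2=\tr\big((I-U)T(I-U)^\top\big).
\]
A learner has \emph{information budget} $t$ if $\KL(F_\D\,\|\,F_{U\D})\le t\Delta(U)^2/2$ for all $U$. There are two basic examples.
\begin{itemize}
\item \emph{Finite data.} The corpus has $N$ patches in total. Each is observed with independent $\mathcal N(0,\sigma^2I)$ noise that does not enter the targets, and $T$ refers to the clean patches. By data processing, $t=N/\sigma^2$ is a budget, however much computation is used.
\item \emph{Finite compute.} Training takes $s$ steps on uniformly drawn batches and adds $\mathcal N(0,\tau^2I)$ noise to each gradient. The gradient is $L$-Lipschitz in the patches of the batch, in root mean square norm. By the chain rule for $\KL$, $t=sL^2/\tau^2$ is a budget.
\end{itemize}

Our main test is the simplest case of parroting. Draw a motif $g\sim\mathcal N(0,I_k)$, give the model the context $(g,\dots,g)$, and ask for the next $k$ values, which are $g$. We write $F(g)$ for the forecast. The period is aligned with the patches, so aliasing plays no role.

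A second notion of budget needs no noise. Let $\bar F_\D=\E F_\D$ be the forecaster averaged over training runs. A learner has \emph{sensitivity budget} $t$ if
\[
\E_g|\bar F_\D(g)-\bar F_{U\D}(g)|^2\le t\,\Delta(U)^2\qquad\text{for all }U .
\]
This holds whenever the averaged forecaster is a $\sqrt t$-Lipschitz function of the training patches, in these norms.

\section{Frequency Bias: Which Frequencies Can a Patched Model Reach?}\label{sec:freq}

In this section, we find the optimal zero-shot error at each frequency. The proofs are in Appendix~\ref{app:freq}. Define
\[
C=\E\,(F_\D(g)-g)(F_\D(g)-g)^\top,\qquad \Err(\omega)=e_\omega^*Ce_\omega,\qquad e_\omega=k^{-1/2}(e^{ij\omega})_{j=0}^{k-1},
\]
where we assume that $C$ is finite. A perfect copy has $\Err=0$, and predicting the mean has $\Err=1$.

\textbf{ARBITRARY CORPORA.} Our first result reduces the problem to the matrix $T$.

\begin{thm}\label{thm:univ}
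The following statements hold, with $\succeq$ the semidefinite order.
\begin{enumerate}
\item (Lower bound for every backbone.) A patched learner with information budget $t$ satisfies
\[
C\succeq e^{-2tT}.
\]
A patched learner with budget $t$ of either kind satisfies $C\succeq(I+k^2tT)^{-1}-I/k$.
\item (Linear models match it.) Suppose that each target determines the last patch $x$ of its context, as it does for a repeated motif or a noiseless sinusoid, and that this patch has second moment $T$. Use the loss $\frac12|\text{output}-x|^2$.
\begin{enumerate}
\item Population gradient flow on the model $Wx$, run from zero for time $t$, has sensitivity budget $t$ and $C=e^{-2tT}$.
\item Suppose that the values lie in $[-1,1]$ and that $M$ i.i.d.\ contexts are observed with noise level $\sigma$, so that $t=nM/\sigma^2$. One gradient step with a fixed linear backbone gives $C\preceq\big(I+\frac{M}{k(1+\sigma^2)}T\big)^{-1}$.
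\end{enumerate}
\end{enumerate}
\end{thm}

Formulas like $e^{-2tT}$ are the usual explanation of spectral bias in the kernel regime \cite{jacot,rahaman}. Theorem~\ref{thm:univ} says that feature learning behind a patch embedding cannot improve on this one, beyond a polynomial rescaling of the budget.

\textbf{BAND-LIMITED CORPORA.} The corpus has \emph{spectrum} $S$ if $T_{jl}=\int e^{i(j-l)\nu}dS(\nu)$ for a symmetric measure $S$ on $[-\pi,\pi]$. Every mixture of stationary series has a spectrum. We normalize its mass to be at most one. Fix $0<\Omega<\pi$ and define
\[
I(\omega)=\int_\Omega^{\omega}\sqrt{\frac{\cos\nu-\cos\omega}{\cos\Omega-\cos\nu}}\,d\nu,\qquad \Omega\le\omega\le\pi .
\]
This function increases continuously from $0$ to $I(\pi)=2\log\cot(\Omega/4)$. Let $\omega_c$ solve $I(\omega_c)=\min(c,I(\pi))$, and put
\[
H_c(\omega)=\begin{cases}0,&0\le\omega\le\omega_c,\\[3pt]
\sqrt{\dfrac{\cos\omega_c-\cos\omega}{\cos\Omega-\cos\omega}},&\omega_c<\omega\le\pi.\end{cases}
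\]

\begin{thm}\label{thm:law}
Let $k\to\infty$ with $(\log t)/k\to c\in(0,\infty)$, and fix $\omega\in[0,\pi]$.
\begin{enumerate}
\item (No backbone does better.) For all corpora with spectrum supported in $[-\Omega,\Omega]$, and all patched learners with budget $t$ of either kind,
\[
\liminf_{k\to\infty}\Err(\omega)\ge H_c(\omega).
\]
\item (The curve is attained.) If, in addition, the spectrum has a density bounded below on $[-\Omega,\Omega]$ by a positive constant, then both learners of Theorem~\ref{thm:univ}(2), with $n$ and $\sigma>0$ fixed, have $\Err(\omega)\to H_c(\omega)$.
\end{enumerate}
\end{thm}

Thus $e^{(I(\omega)+o(1))k}$ is the threshold for reaching the frequency $\omega$. Letting $c\downarrow0$ shows that, with any subexponential budget, a patched model is asymptotically no better than the mean at any frequency outside the band.

The exponent is large. As $\omega\downarrow\Omega$, we have $I(\omega)\sim\frac\pi2(\omega-\Omega)$. At this rate, each additional Fourier bin of width $2\pi/k$ multiplies the budget by $e^{\pi^2}\approx19{,}000$. Broadband data are far more useful: if $T\succeq\beta I$, then Theorem~\ref{thm:univ}(2b) gives error $\varepsilon$ at all frequencies from $k(1+\sigma^2)/(\beta\varepsilon)$ contexts.

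\textbf{SUPERPOSED MODES.} The experiment in \cite{yu} adds a fast sinusoid to a slow signal. The same symmetry hides a weak fast mode in this setting.

\begin{thm}\label{thm:tone}
Let a patched learner have information budget $t\ge1$ on a corpus whose spectrum is at circular distance at least $\delta>0$ from $\omega$. Let $X_0$ be a random context whose patches have average second moment $T$, with future $y_0$. Let $X_1$ be a sinusoid of frequency $\omega$ and amplitude $a$, with future $y_1$. Put $X^\pm=X_0\pm X_1+\sigma_0Z$, with $Z$ an independent standard Gaussian matrix. Then
\[
\frac12\sum_\pm\E|F_\D(X^\pm)-(y_0\pm y_1)|^2\ \ge\ |y_1|^2\exp\Big(-\frac2k-\frac{4na^2(m+1)}{\sigma_0^2}\Big),
\]
where $m=\lceil4\delta^{-2}\log(k^4(t+n/\sigma_0^2))\rceil$.
\end{thm}

Here $|y_1|^2$ is the error of ignoring the fast mode. Its signal-to-noise ratio in the context is of order $nka^2/\sigma_0^2$, but the model can use only about $m$ of the $k$ values in each patch. For example, fix $n,\sigma_0,\delta$ and take $a=k^{-1/4}$. The ratio tends to infinity, yet the mode is lost whenever $\log t=o(\sqrt k)$.

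\textbf{NO PATCHING.} A corpus without high frequencies can still teach a rule that applies to them. Consider the series $x_s=\cos(2\pi js/k+\theta)$, with $\theta$ uniform and $j$ uniform on the integers $|j|\le\Omega k/2\pi$. Take contexts of length $2k$ with noise level $\sigma$. An unpatched attention head whose scores are relative position biases forecasts $\hat x_s=\sum_{l=k}^{2k-1}a_lx_{s-l}$, where $a$ is a probability vector.

\begin{prop}\label{prop:head}
Let $k\ge2\pi/\Omega$, and let $\mathcal R(a)$ be the mean squared error of this head on this corpus. Then $\Err(\omega)\le C_\Omega\mathcal R(a)$ for all $a$ and all $\omega$. For $\sigma=1/k$, empirical risk minimization on polynomially many contexts gives $\sup_\omega\Err(\omega)=O(k^{-2})$.
\end{prop}

Every such head that fits the corpus therefore transfers to all frequencies. On the same data, every patched learner has $\Err(\omega)\ge1-o(1)$ for each $\omega>\Omega$.

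\summary{The frequency reach of a patched model is set by the corpus bandwidth and by $(\log t)/k$. Doubling the patch size squares the budget needed for the same reach, whatever the backbone.}

\section{Regression-to-the-Mean Bias: Can a Patched Model Learn Chaos?}\label{sec:chaos}

In this section, the training and test distributions agree and data are unlimited. We show that a computational barrier remains. The proofs are in Appendix~\ref{app:chaos}.

\textbf{THE SYSTEM.} Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $h(u)=\sum_{|m|\le q}(1-\frac{|m|}{q+1})e^{2\pi imu}$ be the Fej\'er density on $\R/\mathbb Z$, which concentrates at zero as $q$ grows. Define
\begin{equation}\label{eq:map}
x_1\sim\mathcal N(0,1),\qquad x_{j+1}=\Phi^{-1}\big((\gamma x_j+\xi_j)\bmod1\big),\qquad \xi_j\overset{\text{i.i.d.}}{\sim}h .
\end{equation}
This is a piecewise expanding map with small process noise. The context $X$ holds the first $nk$ values, and the target is $y=x_{nk+1}$.

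\textbf{TRAINING.} We use noisy gradient descent, as in \cite{as,ab}. At each of $s$ steps, the optimizer receives the population average of the per-example gradients, each clipped to Euclidean norm $A$, plus $\mathcal N(0,\tau^2I)$ noise.

\begin{thm}\label{thm:chaos}
Let $q\ge1$, $\gamma=(2q+1)^{18}k$ and $1\le n\le k$.
\begin{enumerate}
\item (Patched models learn nothing.) Let $F$ be returned by a patched learner trained in this way, with any architecture, loss and output space. Then the law of $(F(X),y)$ is within total variation distance
\[
\varepsilon_k=2e^{-k/2}\big(1+A\sqrt s/\tau\big)
\]
of a law under which $y\sim\mathcal N(0,1)$ is independent of the forecast. For a point forecast, $\E(F(X)-y)^2\ge1-5k\varepsilon_k$.
\item (A quantized model learns the map.) For every $\varepsilon>0$, there is a $q$ with the following property. A table of logits on $O_\varepsilon(k)$ bins, which reads only the last value and is trained with cross-entropy, $A=\sqrt2$ and $\tau=1$, has mean squared error at most $\varepsilon$ after $O_\varepsilon(k^4\log^2k)$ steps.
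\end{enumerate}
\end{thm}

If $A/\tau$ is polynomial in $k$, a patched model needs $e^{(1-o(1))k}$ steps to gain a constant over the mean. Yu et al.\ \cite{yu} trace regression to the mean to the training loss. Theorem~\ref{thm:chaos} gives a second cause that no change of loss repairs, since it also covers quantile forecasts and samples from a cross-entropy head.

Periodic functions of a Gaussian input are known to be hard for gradient methods \cite{shamir,szb}. The difficulty here is that the input is itself a trajectory. It contains $nk-1$ worked examples of the rule, which involve every coordinate of every patch. We show that up to $k$ such patches together still give a gradient almost no information about the time axis.

\summary{Patching can turn a first-order recurrence from polynomially easy into exponentially hard, even with unlimited in-domain data and contexts of length $k^2$.}

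\section{Conclusion}

Under rotation-invariant training of the first layer, a patched model must learn what time means inside a patch. On smooth corpora this has an exponential statistical cost, whose rate we determine. On chaotic corpora it can have an exponential computational cost. The natural next question is how much of these barriers remains for specific backbones when the embedding is trained with Adam.

\appendix

\section{Related Work}\label{app:related}

\subsection{Design Choices of TSFMs}
Beyond \cite{yu}, Wang et al.\ \cite{wang} report failures on frequency bands absent from pretraining, and Yehya et al.\ \cite{yehya} compare patch sizes experimentally. Chen et al.\ \cite{chen} study patch length theoretically for attention-based forecasters. We know of no earlier lower bound that is exponential in the patch size and holds for all backbones.

\subsection{Lower Bounds from Symmetry}
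The use of \eqref{eq:sym} for lower bounds is due to Ng \cite{ng} and was developed in \cite{lza,warmuth,ghosh}. Those sample bounds are polynomial in the dimension. The noisy-data bounds of \cite{warmuth,ghosh} use isotropic training inputs, whereas ours exploit the anisotropy of the corpus. Abbe and Boix-Adser\`a \cite{ab} prove superpolynomial bounds for noisy gradient descent. Their general theorem assumes an invariant input law, which \eqref{eq:map} does not have. We borrow from \cite{as,ab} the comparison with training on pure noise. Hiding structure behind a fast oscillation of a Gaussian is the idea of \cite{shamir,dks,szb}, where there is one hidden direction. Lemma~\ref{lem:corr} handles a full hidden frame shared by many dependent patches.

\subsection{Toeplitz Matrices and Christoffel Functions}
Slepian \cite{slepian} derived the exponential decay of the eigenvalues of $T$ for a flat band, with elliptic integrals as rates. The equilibrium measure used below, and the integral $I$, appear in Charlier and Claeys \cite[Proposition 3.1]{cc}. Totik \cite{totik} showed that Christoffel functions for continuous varying weights on the line recover the equilibrium density. Lemma~\ref{lem:chr} is an analogue for a weight with a jump on the circle, and we prove it directly. What is new is that these objects give the optimal error of trained forecasters.

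\section{Details of the Frequency Bias (from Section~\ref{sec:freq})}\label{app:freq}

\subsection{Proof of Theorem~\ref{thm:univ}}

We use a form of Le Cam's two-point bound.

\begin{lem}\label{lem:two}
Let $\zeta^\pm$ be random vectors whose laws have $\KL$ divergence at most $\kappa$ in one direction. For any points $z^\pm$,
\[
\tfrac12\textstyle\sum_\pm\E|\zeta^\pm-z^\pm|^2\ge\tfrac14|z^+-z^-|^2e^{-\kappa}.
\]
\end{lem}

\begin{proof}
Let $p_\pm$ be the densities with respect to a common measure. By Cauchy--Schwarz, $(\E|\zeta^\pm-z^\pm|^2)^{1/2}\ge\int|\zeta-z^\pm|\sqrt{p_+p_-}$. The sum of the two right sides is at least $|z^+-z^-|\int\sqrt{p_+p_-}$. Jensen's inequality gives $\int\sqrt{p_+p_-}\ge e^{-\kappa/2}$. Now use $(u+v)^2\le2(u^2+v^2)$.
\end{proof}

\textbf{Proof of the First Statement.} Let $v_j$ be an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_j$. Fix a real unit vector $e$, and put
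\[
e_j=\langle e,v_j\rangle,\qquad m_j(F)=\E_g\big[\langle F(g),e\rangle\langle g,v_j\rangle\big].
\]
The functions $\langle g,v_j\rangle$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
e^\top Ce\ge\sum_j\E\,(m_j(F_\D)-e_j)^2 .
\end{equation}
The reflection $U_j=I-2v_jv_j^\top$ has $\Delta(U_j)^2=4\lambda_j$. By \eqref{eq:sym} and the rotation invariance of $g$,
\begin{equation}\label{eq:flip}
m_j(F_{U_j\D})\overset{d}{=}-m_j(F_\D).
\end{equation}

For an information budget, apply Lemma~\ref{lem:two} to $m_j(F_\D)$ and $m_j(F_{U_j\D})$, with $z^\pm=\pm e_j$ and $\kappa=2t\lambda_j$. The two errors are equal by \eqref{eq:flip}. So the $j$th term of \eqref{eq:bessel} is at least $e_j^2e^{-2t\lambda_j}$, and $C\succeq e^{-2tT}$. The second bound follows from $2k\le k^2$ and $e^{-u}\ge(1+ku)^{-1}-1/k$ for $u\ge0$. To check the latter, note that $1-u\ge(1+ku)^{-1}$ for $u\le1-1/k$, and that the right side is nonpositive for larger $u$.

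For a sensitivity budget, put $\bar m_j=m_j(\bar F_\D)$. By \eqref{eq:flip}, $2\bar m_j=m_j(\bar F_\D-\bar F_{U_j\D})$, so Cauchy--Schwarz gives $\bar m_j^2\le t\lambda_j$. For $b>0$, we have $(e_j-\bar m_j)^2+\bar m_j^2/b\ge e_j^2/(1+b)$. Taking $b=k^2t\lambda_j$ shows that the $j$th term of \eqref{eq:bessel} is at least
\[
\frac{e_j^2}{1+k^2t\lambda_j}-\frac1{k^2}.
\]
This also holds if $t\lambda_j=0$, since then $\bar m_j=0$. Sum over $j$.

\textbf{Proof of the Second Statement.} In (a), the flow $\dot W=(I-W)T$ gives $W=I-e^{-tT}$, so $C=e^{-2tT}$. On $U\D$ it gives $WU^\top$. Since $(1-e^{-u})^2\le u$,
\[
\E|W(I-U^\top)g|^2=\tr\big((I-U)W^2(I-U)^\top\big)\le t\Delta(U)^2 .
\]

In (b), let $x_i$ and $\tilde x_i$ be the clean and noisy last patches, and put $\rho=k(1+\sigma^2)/M$. Use the model $(T+\rho I)^{-1/2}W\tilde x$. A full-batch step of size one from $W=0$ gives
\[
F(g)=(T+\rho I)^{-1}\hat Tg,\qquad \hat T=\frac1M\sum_ix_i\tilde x_i^\top .
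\]
For real $e$, put $u=(T+\rho I)^{-1}e$. Splitting into bias and variance,
\[
e^\top Ce=\E|\hat T^\top u-e|^2\le\rho^2|u|^2+\frac1M\E\big[\langle u,x\rangle^2|\tilde x|^2\big]\le\rho^2|u|^2+\rho\,u^\top Tu=e^\top(I+T/\rho)^{-1}e .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:law}}

Write $\|p\|^2=\int|p(e^{i\nu})|^2d\nu/2\pi$. Identifying vectors with polynomials, Cauchy--Schwarz gives
\begin{equation}\label{eq:var}
K_t(\omega):=e_\omega^*(I+tT)^{-1}e_\omega=\frac1k\max_{\deg p<k}\frac{|p(e^{i\omega})|^2}{\|p\|^2+t\int|p|^2dS}.
\end{equation}
By Theorem~\ref{thm:univ}, every patched learner has $\Err\ge K_{k^2t}-1/k$. The two linear learners have $\Err\le K_{t'}$, with $\log t'=\log t+O(\log k)$. So it suffices to prove the following.

\begin{lem}\label{lem:chr}
Let $S$ be supported in $[-\Omega,\Omega]$ with mass at most one, and let $(\log t)/k\to c>0$. Then $\liminf K_t(\omega)\ge H_c(\omega)$. If $S$ has a density bounded below on the band, then $\limsup K_t(\omega)\le H_c(\omega)$.
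\end{lem}

\begin{proof}
Let $E$ be the arc $|\nu|\le\Omega$. Videnskii's inequality \cite{be} states that $\max_E|P'|\le C_\Omega k^2\max_E|P|$ for real trigonometric polynomials $P$ of degree at most $k$. Hence $|p|^2$ exceeds half its maximum over $E$ on a subinterval of length of order $k^{-2}$. Under the density assumption, this gives
\begin{equation}\label{eq:nik}
\max_E|p|^2\le C'k^2\int|p|^2dS\qquad(\deg p<k).
\end{equation}
For $\omega\le\Omega$, we obtain $K_t(\omega)\le C'k/t\to0$.

Now let $\omega>\Omega$. We show that, for every $b\in(0,I(\omega))$,
\begin{equation}\label{eq:goal}
b>c\ \Rightarrow\ \liminf K_t(\omega)\ge H_b(\omega),\qquad
b<c\ \Rightarrow\ \limsup K_t(\omega)\le H_b(\omega),
\end{equation}
the second under the density assumption. Letting $b\to\min(c,I(\omega))$ then proves the lemma. Let $J$ be the arc $\omega_b\le\nu\le2\pi-\omega_b$, which contains $\omega$ in its interior.

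\textbf{Step I: a potential.} For $|z|<1$, define
\[
f(z)=\sqrt{\frac{z^2-2z\cos\omega_b+1}{z^2-2z\cos\Omega+1}},\qquad f(0)=1 .
\]
With $\zeta=(z+1/z)/2\notin[-1,1]$, the radicand is $(\zeta-\cos\omega_b)/(\zeta-\cos\Omega)$, which avoids $(-\infty,0]$. So $\operatorname{Re}f>0$. The only poles of the radicand are simple and on the circle, so $f$ lies in the Hardy space $H^{3/2}$. Therefore
\[
f(z)=\int\frac{e^{i\nu}+z}{e^{i\nu}-z}\,d\mu(\nu),\qquad d\mu=\operatorname{Re}f(e^{i\nu})\frac{d\nu}{2\pi}.
\]
The boundary values of $f$ are real on $E\cup J$ and imaginary elsewhere. So $\mu$ is a probability measure on $E\cup J$. Also, $f$ is analytic near $e^{i\omega}$, and $f(e^{i\omega})=H_b(\omega)$.

Let $V(z)=2\int\log|z-e^{i\nu}|\,d\mu(\nu)+\text{const}$, normalized by $V(e^{i\omega})=0$. This function is continuous on $\mathbb C$, because $\mu$ has an $L^{3/2}$ density. Differentiation gives $\partial_\nu V(re^{i\nu})=\operatorname{Im}f(re^{i\nu})$. On $(\Omega,\omega_b)$, the boundary value of $\operatorname{Im}f$ is the integrand of $I(\omega_b)=b$, with a positive sign because $\operatorname{Im}\zeta<0$ in the upper half disc. Letting $r\to1$ and using symmetry, we obtain
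\[
V=0\ \text{on }J,\qquad V=-b\ \text{on }E,\qquad V\le0\ \text{on the circle}.
\]

\textbf{Step II: a solvable weight.} Fix $r<1$. Let $\nu_1,\dots,\nu_d$ have empirical measure converging to $\mu$ as $d\to\infty$, and put $z_j=re^{i\nu_j}$. Let $Q(z)=\text{const}\cdot\prod_j(1-\bar z_jz)$, with $|Q(e^{i\omega})|=1$. The Takenaka--Malmquist functions
\[
\frac{\sqrt{1-r^2}}{1-\bar z_jz}\prod_{l<j}\frac{z-z_l}{1-\bar z_lz},\qquad j=1,\dots,d,
\]
form an orthonormal basis of $\{p/Q:\deg p<d\}$. Hence
\begin{equation}\label{eq:tm}
\kappa_d(\nu):=\max_{\deg p<d}\frac{|(p/Q)(e^{i\nu})|^2}{\|p/Q\|^2}=\sum_j\frac{1-r^2}{|e^{i\nu}-z_j|^2}\le\frac{2d}{1-r}.
\end{equation}
As $d\to\infty$, we have $\kappa_d(\omega)/d\to\operatorname{Re}f(re^{i\omega})$, and $d^{-1}\log|Q(e^{i\nu})|^2\to V(re^{i\nu})-V(re^{i\omega})$ in $C^2$. As $r\to1$, the last function tends to $V(e^{i\nu})$ uniformly, and in $C^2$ on a fixed neighborhood of $\omega$.

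Fix a small $\eta>0$ and write $\theta=\nu-\omega$. We can therefore choose $r$ so that, for all large $d$, $|\kappa_d(\omega)/d-H_b(\omega)|\le\eta$ and
\begin{equation}\label{eq:Q}
\big|d^{-1}\log|Q|^2-V-\alpha\sin\theta\big|\le\eta(1-\cos\theta)\quad\text{on the circle}.
\end{equation}
Here $\alpha$ is the derivative of $d^{-1}\log|Q|^2$ at $\omega$, and $|\alpha|\le\eta$. Near $\omega$, \eqref{eq:Q} follows from Taylor's theorem, and elsewhere from uniform convergence.

\textbf{Step III: localization.} Put $\beta_\pm=\eta\mp i\alpha/2$. Let $P_\pm(z)$ be the Taylor polynomial of degree $\lfloor16\eta d\rfloor$ of $\exp(d\beta_\pm(ze^{-i\omega}-1))$. With $u=2\eta d\ge d|\beta_\pm|$, its relative error on the circle is at most $e^u\sum_{j>8u}u^j/j!\le2e^u(e/8)^{8u}=o(1)$. Thus
\[
|P_\pm|^2=(1+o(1))\exp\big(\pm\alpha d\sin\theta-2\eta d(1-\cos\theta)\big)
\]
uniformly on the circle. In particular, $|P_\pm(e^{i\omega})|\to1$. By \eqref{eq:Q},
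\begin{equation}\label{eq:loc}
|QP_-|^2\le(1+o(1))e^{dV},\qquad |P_+/Q|^2\le(1+o(1))e^{-dV-\eta d(1-\cos\theta)} .
\end{equation}

\textbf{Step IV: the lower bound.} Let $b>c$. Choose $\eta$ with $b(1-16\eta)>c$, and put $d=\lfloor(1-16\eta)k\rfloor$. Let $p_0$ attain \eqref{eq:tm} at $\omega$, with $\|p_0/Q\|=1$. Then $p=p_0P_-$ has degree less than $k$, and $|p(e^{i\omega})|^2=(1+o(1))\kappa_d(\omega)$. Write $p=(p_0/Q)(QP_-)$. By \eqref{eq:tm} and \eqref{eq:loc},
\[
\|p\|^2\le1+o(1),\qquad t\int|p|^2dS\le(1+o(1))\frac{2d}{1-r}\,te^{-bd}\to0 .
\]
So \eqref{eq:var} gives $\liminf K_t(\omega)\ge(1-16\eta)(H_b(\omega)-\eta)$.

\textbf{Step V: the upper bound.} Let $b<c$. Choose $\eta$ with $b<c(1-16\eta)$, and put $d=\lceil k/(1-16\eta)\rceil$. Let $p$ attain \eqref{eq:var} with denominator one. Then $|p|^2\le k$ on the circle. By \eqref{eq:nik}, $|p|^2\le C'k^2/t\le e^{-bd}$ on $E$ for large $k$.

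The function $\log|p|^2-dV$ is subharmonic off $E\cup J$, tends to $-\infty$ at infinity, and is at most $\log k$ on $E\cup J$. By the maximum principle, $|p|^2\le ke^{dV}$ everywhere. So \eqref{eq:loc} shows that $|pP_+/Q|^2$ is at most $(1+o(1))|p|^2$ on $J$. Off $J$, it is at most $2ke^{-\eta d(1-\cos\theta)}$, which tends to zero uniformly. Hence $\|pP_+/Q\|^2\le1+o(1)$. Since $\deg(pP_+)<d$, \eqref{eq:tm} gives $|p(e^{i\omega})|^2\le(1+o(1))\kappa_d(\omega)$. Thus $\limsup K_t(\omega)\le(H_b(\omega)+\eta)/(1-16\eta)$.

Letting $\eta\to0$ in the last two steps proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tone}}

Put $s=k^2(t+n/\sigma_0^2)$. We first show that $K_s(\omega)\ge1-(m+1)/k$. We may assume $m<k$. With $w=ze^{-i\omega}$, take
\[
p(z)=\Big(\frac{1+w}2\Big)^m(1+w+\dots+w^{k-m-1}).
\]
Then $p(e^{i\omega})=k-m$ and $\|p\|^2\le k-m$. On the support of $S$, we have $s|p|^2\le sk^2e^{-m\delta^2/4}\le1$. The claim follows from \eqref{eq:var}.

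Let $\Pi$ project onto the eigenvectors of $T$ with eigenvalue at most $1/s$, and put $U=I-2\Pi$. Then $\tr(\Pi T)\le k/s$ and $I-\Pi\preceq2(I-(I+sT)^{-1})$. Each column of $X_1$ is the real part of a multiple of $e_\omega$ of norm $|a|\sqrt k$. Therefore $\|(I-\Pi)X_1\|_F^2\le2na^2(m+1)$.

Condition on $(X_0,y_0)$. By \eqref{eq:sym}, $F_\D(X^+)$ has the law of $F_{U\D}(UX^+)$. The Gaussian matrices $UX^+$ and $X^-$ have equal covariance, and their means differ by $2(I-\Pi)X_1-2\Pi X_0$. So the divergence of $F_\D(X^-)$ from $F_\D(X^+)$ is at most
\[
\kappa=2t\tr(\Pi T)+\frac2{\sigma_0^2}\big(\|\Pi X_0\|_F^2+\|(I-\Pi)X_1\|_F^2\big).
\]
We have $\E\kappa\le2/k+4na^2(m+1)/\sigma_0^2$. Apply Lemma~\ref{lem:two} and then Jensen's inequality. \qed

\subsection{Proof of Proposition~\ref{prop:head}}

Put $j_0=\lfloor\Omega k/2\pi\rfloor\ge1$ and $r_l=\E x_0x_l$. For $|\theta|\le\pi$, the average of $1-\cos j\theta$ over $|j|\le j_0$ is at least a universal constant times $\min(1,j_0^2\theta^2)$. Since $2\pi j_0/k\ge\Omega/2$, we get $r_0-r_l\ge c_\Omega>0$ for $k<l<2k$. The noise only increases $\mathcal R$, so Cauchy--Schwarz gives
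\[
c_\Omega(1-a_k)\le\sum_la_l(r_0-r_l)=\E\Big[x_0\Big(x_0-\sum_la_lx_{-l}\Big)\Big]\le\sqrt{\mathcal R(a)} .
\]
On a repeated motif, the head is a convex combination of cyclic shifts, with weight $a_k$ on the identity. Hence $\Err(\omega)\le4(1-a_k)^2\le4\mathcal R(a)/c_\Omega^2$.

Finally, $\min\mathcal R\le\sigma^2$. On the simplex, $\mathcal R$ is a quadratic form whose $k^2$ coefficients are estimated from $M$ contexts with variance $O(1/M)$. The expected excess risk of the empirical minimizer is therefore $O(k/\sqrt M)$, and $M=k^6$ suffices. \qed

\subsection{Discussion of the Assumptions}
\begin{itemize}
\item \emph{Must the corpus be exactly band-limited?} No. Theorem~\ref{thm:univ} holds for every corpus, and \eqref{eq:var} evaluates it for every spectrum. The exponential rate does need the out-of-band content to be absent or exponentially small, apart from white observation noise.
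\item \emph{Why must the observation noise stay out of the targets?} A learner that sees the same noisy values as an input and as a target could use the noise to identify the coordinates. The compute and sensitivity budgets have no such restriction.
\item \emph{Which architectures escape?} Those in which raw values bypass $W$, or in which $W$ is convolutional or tied to the head. Our contexts are the arrays that reach $W$, and we do not model normalization before it.
\end{itemize}

\section{Details of the Regression-to-the-Mean Bias (from Section~\ref{sec:chaos})}\label{app:chaos}

Put $B=2q+1$, $L=nk$ and $\mathbf e(u)=e^{2\pi iu}$. Let $\PP_0$ be the standard Gaussian law of $(X,y)$. The system \eqref{eq:map} has the bounded density
\[
\Lambda(X,y)=\prod_{j=1}^Lh\big(\Phi(x_{j+1})-\gamma x_j\big)
\]
with respect to $\PP_0$. For $R\in O(k)$, the law $\PP_R$ of $(RX,y)$ has density $\Lambda_R(X,y)=\Lambda(R^\top X,y)$. Put $\Gamma(R)=\E_0[\Lambda\Lambda_R]-1$.

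\subsection{Rotated Trajectories Are Almost Uncorrelated}

\begin{lem}\label{lem:corr}
For Haar-distributed $R$, we have $\chi:=\E|\Gamma(R)|\le6e^{-k}$.
\end{lem}

\begin{proof}
\textbf{Step I: Fourier expansion.} Expanding each factor $h$ gives
\[
\Lambda=\sum_{m\in\{-q,\dots,q\}^L}c_m\,\mathbf e(m_L\Phi(y))\prod_{j=1}^L\mathbf e\big(m_{j-1}\Phi(x_j)-\gamma m_jx_j\big),
\]
where $m_0=0$, $0<c_m\le1$, and the term $m=0$ equals one. Let $\mathcal A=\{-q,\dots,q\}^k$. Expand $\E_0[\Lambda\overline{\Lambda_R}]$ over pairs $(m,m')$. Each term factors into an integral over $y$, of modulus at most one, and one integral for each patch. The latter has the form
\[
\mathcal J=\E_{z\sim\mathcal N(0,I_k)}\,\mathbf e\big(-\gamma\langle a-Rb,z\rangle+\langle\alpha,\Phi(z)\rangle-\langle\beta,\Phi(R^\top z)\rangle\big).
\]
Here $a,b\in\mathcal A$ are the blocks of $m,m'$ in that patch, $\alpha,\beta\in\mathcal A$ are the blocks shifted by one index, and $\Phi$ acts entrywise.

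\textbf{Step II: nonresonant terms are tiny.} Put $\delta=B^{-16}/2$, and call $(a,b)$ \emph{resonant} if $|a-Rb|\le\delta$. For a nonresonant pair, let $w=(a-Rb)/|a-Rb|$, and shift the contour from $z$ to $z-iw$. The function $\Phi$ is entire, and for real $u$ and $|v|\le1$,
\[
|\operatorname{Im}\Phi(u+iv)|\le|v|e^{1/2}/\sqrt{2\pi}\le|v| .
\]
So the integrand has Gaussian decay in the strip, which justifies the shift. The modulus of the Gaussian density grows by $e^{1/2}$. Since $|\alpha|,|\beta|\le q\sqrt k$,
\begin{equation}\label{eq:shift}
|\mathcal J|\le\exp\big(\tfrac12+4\pi q\sqrt k-2\pi\gamma|a-Rb|\big)\le B^{-2k}e^{-k}/k .
\end{equation}
The last inequality uses $2\pi\gamma\delta=\pi B^2k$ and $B\ge3$.

For resonant pairs we use $|\mathcal J|\le1$. Let $N(R)$ be their number, including $(0,0)$. There are $B^{2k}$ pairs in all. Summing over the $n$ patches and removing the term $m=m'=0$, we obtain
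\begin{equation}\label{eq:gamma}
|\Gamma(R)|\le\big(N(R)+e^{-k}/k\big)^n-1 .
\end{equation}

\textbf{Step III: many resonances are rare.} Let $\rho(R)$ be the dimension of the span of the vectors $b$ in resonant pairs. Since $\delta<1/2$, $b$ determines $a$. A point of a $\rho$-dimensional subspace is determined by a suitable set of $\rho$ coordinates. Hence $N(R)\le B^{\rho(R)}$.

Suppose that $\rho(R)\ge j\ge1$, and put $l=\lceil j/3\rceil\le k/2$. Then there are resonant pairs $(a_i,b_i)_{i\le l}$ with linearly independent $b_i$. Fix one of the at most $B^{2kl}$ candidate lists. Let $d_i$ be the distance from $b_i$ to the span of its predecessors. The product $\prod_id_i^2$ is a nonzero integer Gram determinant, so $\prod_id_i\ge1$.

Given $Rb_1,\dots,Rb_{i-1}$, the vector $Rb_i$ is uniform on a sphere of radius $d_i$ and dimension $k-i\ge k/2$. The points of this sphere within $\delta$ of $a_i$ lie in a cap of chordal radius $2\delta$. That cap has measure at most $\min(1,2\delta/d_i)^{k-i}\le(2\delta/d_i)^{k/2}$. So the fixed list is resonant with probability at most $(2\delta)^{kl/2}=B^{-8kl}$. By a union bound,
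\[
\PP(\rho(R)\ge j)\le B^{-6kl}\le B^{-2kj}.
\]

\textbf{Step IV: summation.} By \eqref{eq:gamma}, $|\Gamma|\le2e^{-k}$ if $\rho=0$, and $|\Gamma|\le2B^{jn}$ if $\rho=j\ge1$. Since $n\le k$,
\[
\chi\le2e^{-k}+2\sum_{j\ge1}B^{-kj}\le6e^{-k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chaos}}

\textbf{Proof of the First Statement.} The functions $\Lambda_R-1$ have Gram kernel $\Gamma(R^\top R')$ in $L^2(\PP_0)$. By Schur's test, this kernel has operator norm at most $\chi$ on $L^2(O(k))$. So every $G\in L^2(\PP_0)$ satisfies
\begin{equation}\label{eq:query}
\E_R\big|\E_{\PP_R}G-\E_0G\big|^2\le\chi\,\E_0|G|^2 .
\end{equation}
Summing over coordinates extends this to vector-valued $G$, in any dimension.

Let $F_R$ and $F_0$ be the forecasters trained on $\PP_R$ and on $\PP_0$. Apply the chain rule to the initialization and the sequence of noisy gradients. With $G_i$ the clipped gradient at step $i$ of the run on $\PP_0$,
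\[
\KL(F_0\,\|\,F_R)\le\frac1{2\tau^2}\sum_{i=1}^s\E\big|\E_{\PP_R}G_i-\E_0G_i\big|^2 .
\]
That run does not depend on $R$. By \eqref{eq:query} and Pinsker's inequality, the total variation distance between $F_R$ and $F_0$ is at most $A\sqrt{s\chi}/(2\tau)$ on average over $R$.

By \eqref{eq:sym}, the law of $(F_R(X),y)$ under $\PP_R$ is the same for every $R$, and it is the law in the theorem. Take $R$ to be Haar-distributed and replace $F_R$ by $F_0$, at the cost just computed. The test pair is now independent of the forecaster and has law $\E_R\PP_R$. The $\chi^2$ divergence of this law from $\PP_0$ is $\E\Gamma(R)\le\chi$, so replacing it by $\PP_0$ costs at most $\sqrt\chi/2$. Under $\PP_0$, the target is standard normal and independent of $F_0(X)$. By Lemma~\ref{lem:corr}, the total cost is at most $\varepsilon_k$.

For a point forecast, clip both $F(X)$ and $y$ to $[-\sqrt k,\sqrt k]$. This does not increase the squared error, and it bounds that error by $4k$. The clipped Gaussian has variance at least $1-2e^{-k/2}$. Hence $\E(F(X)-y)^2\ge1-2e^{-k/2}-4k\varepsilon_k\ge1-5k\varepsilon_k$.

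\textbf{Proof of the Second Statement.} We bound the errors due to process noise, quantization and optimization.

The density of $x_L$ is $\varphi(x)P(\Phi(x))$, where $P$ is a trigonometric polynomial of degree at most $q$ with coefficients of modulus at most one. The contour shift in \eqref{eq:shift} bounds the $j$th Fourier coefficient of $\gamma x_L\bmod1$ by $B\exp(\frac12+2\pi q-2\pi\gamma|j|)$. So this variable has density at most $2$. Put $\bar y(x)=\E[y\mid x_L=x]$. Comparing with the noiseless map,
\[
\E(y-\bar y(x_L))^2\le2\int h(\xi)\,\big\|\Phi^{-1}(\cdot+\xi)-\Phi^{-1}\big\|^2_{L^2(\R/\mathbb Z)}\,d\xi .
\]
The right side does not depend on $k$. It tends to zero as $q\to\infty$, by continuity of translation in $L^2$. Fix $q$ so that it is at most $\varepsilon/8$.

The function $\bar y(x)=\int\Phi^{-1}(u)h(u-\gamma x)\,du$ is bounded by $q+1$ and is $O_q(\gamma)$-Lipschitz. Both $x_L$ and $y$ have densities at most $(q+1)\varphi$. Clip values to $[-M_0,M_0]$ and round them to the centers of $V$ equal bins. With suitable $M_0=O_\varepsilon(1)$ and $V=O_\varepsilon(k)$, rounding changes $y$ and $\bar y(x_L)$ by as little as we wish in $L^2$. So the conditional mean of the rounded target, given the bin of $x_L$, predicts $y$ with mean squared error at most $\varepsilon/4$.

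The cross-entropy is convex in the table $\Theta\in\R^{V\times V}$. Its per-example gradients have norm at most $\sqrt2$, so clipping is inactive. Let $\Theta^*$ be the logarithm of the true transition table, mixed with the uniform table with weight $\eta\le1/2$. Its excess loss is at most $2\eta$, and $\|\Theta^*\|_F\le V\log(V/\eta)$. The standard bound for averaged stochastic gradient descent from zero, with a tuned constant step size, gives expected excess loss at most
\[
2\eta+V\log(V/\eta)\sqrt{(2+V^2)/s}.
\]
By Pinsker's inequality, the mean squared difference between the model's predictive mean and the conditional mean above is at most $2M_0^2$ times this quantity. A small constant $\eta$ and $s=O_\varepsilon(k^4\log^2k)$ make that difference at most $\varepsilon/4$. The triangle inequality in $L^2$ finishes the proof. \qed

\subsection{Discussion of the Assumptions}
\begin{itemize}
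\item \emph{Is every chaotic system hard?} We do not claim this. Our map has a nearly Gaussian marginal and a slope that grows linearly in $k$. For other systems, correlations or a non-Gaussian marginal may reveal the coordinates quickly.
\item \emph{Why are the gradients noisy?} With exact single-example gradients, a specially built backbone can simulate general learning algorithms \cite{as}. Some limit on precision is the standard way to obtain unconditional bounds for all architectures.
\end{itemize}

\end{document}
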